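\documentclass[11pt]{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator\spn{span}
\DeclareMathOperator\diag{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of the linear stability theorem for the constrained gentlest ascent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, a short proof is given of the theorem of Liu, Xie and Yuan \cite{LXY} on the steady states of the constrained gentlest ascent dynamics (CGAD). The setting is a real Hilbert space with a $C^3$ energy, finitely many regular $C^3$ constraints and arbitrary positive relaxation parameters. A point of the constraint manifold with an orthonormal tangent $k$-frame is a linearly stable steady state exactly when the point is an index-$k$ constrained saddle point with boundedly invertible projected Hessian, the $k$ negative eigenvalues are simple, and the frame lists their eigenvectors in increasing order. The proof differentiates no Lagrange multiplier and uses no eigenbasis. In suitable coordinates the frame equations have the exact form of a homogeneous linear system with the multipliers as coefficients. They are therefore linearized by evaluating the multipliers at the steady state.
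\end{abstract}

\begin{keyword}
constrained saddle points \sep gentlest ascent dynamics \sep linear stability \sep Lagrange multipliers
\end{keyword}

\end{frontmatter}

\section{Introduction}

Transition states and excited states of physical systems are saddle points of an energy, often under constraints such as a prescribed mass or volume. A gradient flow generally moves away from such points. To compute them, one couples the position to a few auxiliary directions and reverses the force along those directions. The basic justification of such a method is a theorem identifying its stable steady states with the saddle points that are sought.

For unconstrained problems, E and Zhou \cite{EZ} proved such a theorem for the gentlest ascent dynamics, which finds index-1 saddle points, and Yin, Zhang and Zhang \cite{YZZ} treated arbitrary indices. The standard proof computes the diagonal blocks of the Jacobian and applies them to an eigenbasis of the Hessian; a concise recent version in finite dimensions is \cite[Theorem~4.2]{HSZZ}. Shi, Zhang, Zheng and Zhu \cite{SZZZ} replaced the Jacobian by longer nonlinear estimates, which give rates and basins of attraction near a nondegenerate saddle point for a subspace version of the dynamics.

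For constrained problems, Zhang and Du \cite{ZD} dealt with index one, and Yin, Huang and Zhang \cite{YHZ} with arbitrary indices in finite dimensions. Liu, Xie and Yuan \cite{LXY} formulated the constrained gentlest ascent dynamics (CGAD) in a Hilbert space, with one relaxation parameter for each direction. Their main result \cite[Theorem~4.2]{LXY} characterizes its steady states and their linear stability. Its proof differentiates the multipliers in the projected gradient \cite[Lemma~4.1 and Appendix~B]{LXY}, differentiates two further families of multipliers to assemble the Jacobian, and then diagonalizes the diagonal blocks. More recently, Hu and Grazioli \cite{HG} analyzed a dynamics in which a projector replaces the frame. Lin, Yin and Zhang \cite{LYZ} worked on the bundle of orthonormal frames of a quotient Hilbert manifold, with equal relaxation parameters. They fixed the position, linearized the frame equations directly, and found that the result decouples for perturbations that preserve orthonormality.

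In this paper, we prove the whole of \cite[Theorem~4.2]{LXY} without differentiating any multiplier. We describe a frame $(v_1,\ldots,v_k)$ near a steady frame $(v_1^*,\ldots,v_k^*)$ by two kinds of error: the component of each $v_i$ orthogonal to $v_1^*,\ldots,v_i^*$, and the deviation of the Gram matrix from the identity. In the exact equations for these errors, every multiplier is multiplied by an error. Only the values of the multipliers at the steady state survive linearization, and these values form a diagonal matrix.

Several ingredients are known. The triangular splitting into position and frame, and the final inspection of signs, are as in the earlier linear stability proofs; \cite{LYZ} carries them out without an eigenbasis. Holding the multipliers of a Lagrangian fixed is classical \cite{Lu}. The equation for the Gram matrix appears entrywise in \cite[Appendix~A]{LXY}, where it serves to show that the constraints are preserved. For equal relaxation parameters the frame equations are, up to sign, those of Oja and Karhunen \cite{OK}, and following components along fixed eigenvectors is customary for such flows. Our contribution is to take the two errors together as coordinates, so that their exact equations replace the Jacobian calculation. No result of \cite{LXY} is used.

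Sections~\ref{sec:saddle} and~\ref{sec:cgad} recall the definitions and the dynamics. Section~\ref{sec:stab} contains the theorem and its proof, and section~\ref{sec:end} concludes. The appendices verify an elementary lemma and compare the possible conventions for linear stability.

\section{Constrained critical points and their indices}\label{sec:saddle}

Let $X$ be a real Hilbert space and $E,G_1,\ldots,G_m\in C^3(X,\mathbb{R})$. First derivatives are identified with vectors, and second derivatives with bounded self-adjoint operators. Put
\[
\mathcal{M}=\{u\in X: G_1(u)=\cdots=G_m(u)=0\}.
\]
The constraints are assumed \emph{regular}: the vectors $G_l'(u)$ are linearly independent on $\mathcal{M}$, hence also near $\mathcal{M}$. For $u$ near $\mathcal{M}$, let $[g_{ll'}(u)]$ be the inverse of their Gram matrix and $P_u$ the orthogonal projection onto their orthogonal complement. For $u\in\mathcal{M}$ this complement is $T_u\mathcal{M}$. With $\mu_l(u)=\sum_{l'}g_{ll'}(u)\langle G_{l'}'(u),E'(u)\rangle$, the projected gradient and the projected Hessian are
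\begin{align*}
F(u)&=P_uE'(u)=E'(u)-\sum_{l=1}^m\mu_l(u)G_l'(u),\\
\hat H(u)&=P_uH(u)P_u,\qquad\text{where}\quad H(u)=E''(u)-\sum_{l=1}^m\mu_l(u)G_l''(u).
\end{align*}
Spectral statements about $\hat H(u)$ refer to its restriction to $T_u\mathcal{M}$.

\begin{definition}
A point $u^*\in\mathcal{M}$ is a constrained critical point if $F(u^*)=0$. It is nondegenerate if $\hat H(u^*)$ has trivial kernel. It is an index-$k$ constrained saddle point, $k\geq1$, if the negative spectral subspace of $\hat H(u^*)$ has dimension $k$.
\end{definition}

\section{The constrained gentlest ascent dynamics}\label{sec:cgad}

\subsection{Review of the CGAD}

For $v=(v_1,\ldots,v_k)\in X^k$, let $R(v)x=x-2\sum_{i}\langle x,v_i\rangle v_i$. Given $\gamma_0,\ldots,\gamma_k>0$, the CGAD of \cite{LXY} is
\begin{equation}\label{eq:cgad}
\left\{
\begin{aligned}
\gamma_0\dot u&=-R(v)F(u),\\
\gamma_i\dot v_i&=-\hat H(u)v_i+\sum_{j=1}^i\lambda_{ij}v_j+\sum_{l=1}^m\bar\lambda_{il}G_l'(u),\qquad i=1,\ldots,k,
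\end{aligned}\right.
\end{equation}
with the multipliers
\begin{equation}\label{eq:mult}
\lambda_{ij}=\Big(1+\frac{\gamma_i}{\gamma_j}-\delta_{ij}\Big)\langle\hat H(u)v_i,v_j\rangle,\qquad
\bar\lambda_{il}=\frac{\gamma_i}{\gamma_0}\sum_{l'=1}^m g_{ll'}(u)\big\langle G_{l'}''(u)v_i,R(v)F(u)\big\rangle .
\end{equation}
Its vector field is $C^1$ near $\mathcal{M}\times X^k$. Let $\Lambda$ be the lower triangular $k\times k$ matrix with $\Lambda_{ij}=\lambda_{ij}/\gamma_i$ for $j\leq i$. The first formula in \eqref{eq:mult} says precisely that
\begin{equation}\label{eq:sym}
\Lambda_{ij}+\Lambda_{ji}=\big(\gamma_i^{-1}+\gamma_j^{-1}\big)\langle\hat H(u)v_i,v_j\rangle\qquad\text{for all }i,j.
\end{equation}

\subsection{The notion of linear stability}

A bounded operator $L$ is called \emph{stable} if $\|\mathrm{e}^{tL}\|$ decays exponentially as $t\to+\infty$. Equivalently, its spectrum lies in the open left half-plane \cite[Chapter~I]{DK}. Stability is invariant under similarity. For self-adjoint $L$ it means that $L\leq-cI$ for some $c>0$, which we write as $L\prec0$; the notation $L\succ0$ means $-L\prec0$.

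As in \cite{LXY}, the Jacobian $J$ of \eqref{eq:cgad} at a steady state $(u^*,v^*)$ is regarded as an operator on $(T_{u^*}\mathcal{M})^{k+1}$. That is, the derivative of $(\dot u,\dot v)$ is restricted to this space and projected orthogonally onto it. The steady state is \emph{linearly stable} if $J$ is stable. In particular, perturbations that destroy orthonormality are allowed. Other conventions lead to the same theorem; see Remark~\ref{rem:conv}.

\section{Linear stability of the CGAD}\label{sec:stab}

We use two elementary facts, which are checked in \ref{app:lemma}.

\begin{lemma}\label{lem}
\begin{enumerate}[(1)]
\item Let $b$ be differentiable at $z^*$ with $b(z^*)=0$, and let the operator-valued map $B$ be norm-continuous at $z^*$. Then $z\mapsto B(z)b(z)$ has derivative $B(z^*)b'(z^*)$ at $z^*$.
\item A bounded operator $\left(\begin{smallmatrix}L&0\\ C&K\end{smallmatrix}\right)$ is stable if and only if $L$ and $K$ are stable.
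\end{enumerate}
\end{lemma}

The following is \cite[Theorem~4.2]{LXY}. There the spectrum of $\hat H(u^*)$ is taken to be an ordered list of eigenvalues, and (ii) reads $\lambda_1^*<\cdots<\lambda_k^*<0<\lambda_{k+1}^*\leq\cdots$. The wording below also allows continuous spectrum.

\begin{theorem}\label{thm}
Let $E,G_1,\ldots,G_m$ be $C^3$, with regular constraints. Let $u^*\in\mathcal{M}$, and let $v_1^*,\ldots,v_k^*\in T_{u^*}\mathcal{M}$ be orthonormal.
\begin{enumerate}[(a)]
\item The pair $(u^*,v^*)$ is a steady state of \eqref{eq:cgad} if and only if $u^*$ is a constrained critical point and every $v_i^*$ is an eigenvector of $\hat H(u^*)$.
\item It is a linearly stable steady state if and only if
\begin{enumerate}[(i)]
\item $u^*$ is a nondegenerate index-$k$ constrained saddle point;
\item the spectrum of $\hat H(u^*)$ consists of simple eigenvalues $\lambda_1^*<\cdots<\lambda_k^*<0$ and a subset of $(0,\infty)$;
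\item $\hat H(u^*)v_i^*=\lambda_i^*v_i^*$ for $i=1,\ldots,k$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=T_{u^*}\mathcal{M}$ and $A=\hat H(u^*)$.

(a) Since $R(v^*)$ is a reflection, $\dot u=0$ at $(u^*,v^*)$ if and only if $F(u^*)=0$. In that case $\bar\lambda_{il}=0$ at $(u^*,v)$ for every $v$, so the frame equations at $u=u^*$ are
\begin{equation}\label{eq:frame}
\dot v_i=f_i(v):=-\gamma_i^{-1}Av_i+\sum_{j\leq i}\Lambda_{ij}(v)\,v_j,\qquad v\in T^k.
\end{equation}
If $f(v^*)=0$, then $Av_i^*\in\spn\{v_1^*,\ldots,v_i^*\}$ for each $i$. A symmetric triangular matrix is diagonal, so the $v_i^*$ are eigenvectors. Conversely, if $Av_i^*=\lambda_i^*v_i^*$ for each $i$, then \eqref{eq:mult} gives
\begin{equation}\label{eq:diag}
\Lambda(v^*)=\diag(\lambda_1^*/\gamma_1,\ldots,\lambda_k^*/\gamma_k),
\end{equation}
and hence $f(v^*)=0$.

(b) By (a), both sides of the equivalence imply that $F(u^*)=0$ and $Av_i^*=\lambda_i^*v_i^*$ for some real numbers $\lambda_i^*$, so we assume this. Let $W_i$ be the orthogonal complement of $v_1^*,\ldots,v_i^*$ in $T$, and $Q_i$ the orthogonal projection onto $W_i$. Then $Q_iA=AQ_i$, and $Q_iQ_j=Q_i$ for $j\leq i$.

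\emph{The position.} Since $P_uG_l'(u)=0$, the first equation of \eqref{eq:cgad} can be written with constant multipliers:
\[
\gamma_0\dot u=-R(v)P_u\,b(u),\qquad b(u):=E'(u)-\sum_{l}\mu_l(u^*)G_l'(u).
\]
Here $b(u^*)=0$ and $b'(u^*)=H(u^*)$. Lemma~\ref{lem}(1) gives
\begin{equation}\label{eq:J}
J=\begin{pmatrix}L&0\\ *&K\end{pmatrix}\quad\text{on }T\times T^k,\qquad L=-\gamma_0^{-1}R(v^*)A,\quad K=f'(v^*).
\end{equation}
The operator $\gamma_0L$ multiplies $v_i^*$ by $\lambda_i^*$ and equals $-A$ on $W_k$. Thus $L$ is stable if and only if
\begin{equation}\label{eq:index}
\lambda_1^*,\ldots,\lambda_k^*<0\qquad\text{and}\qquad A\succ0\ \text{ on }W_k.
\end{equation}

\emph{The frame.} Define $\Phi(v)=(y_1,\ldots,y_k,S)$ by
\[
y_i=Q_iv_i\in W_i,\qquad S=\big[\langle v_i,v_j\rangle-\delta_{ij}\big]\in\mathrm{Sym}_k,
\]
where $\mathrm{Sym}_k$ is the space of real symmetric $k\times k$ matrices. Then $\Phi(v^*)=0$. Along \eqref{eq:frame}, applying $Q_i$ for $y_i$ and using \eqref{eq:sym} for $S$, we obtain the exact equations
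\begin{equation}\label{eq:exact}
\begin{aligned}
\dot y_i&=-\gamma_i^{-1}Ay_i+\sum_{j\leq i}\Lambda_{ij}Q_iy_j,\\
\dot S&=-(\Lambda+\Lambda^{\top})+\Lambda(I+S)+(I+S)\Lambda^{\top}=\Lambda S+S\Lambda^{\top}.
\end{aligned}
\end{equation}
They have the form $\Phi'(v)f(v)=B(v)\Phi(v)$, where $B(v)$ is the linear operator on $(y,S)$ given by the right-hand sides. Lemma~\ref{lem}(1), applied to both sides, yields $\Phi'(v^*)K=B(v^*)\Phi'(v^*)$. The map $\Phi'(v^*)$ sends $\eta\in T^k$ to $w_i=Q_i\eta_i$ and $s_{ij}=\langle\eta_i,v_j^*\rangle+\langle\eta_j,v_i^*\rangle$, and it has the bounded inverse
\[
\eta_i=w_i+\tfrac12s_{ii}v_i^*+\sum_{j<i}\big(s_{ij}-\langle w_j,v_i^*\rangle\big)v_j^*.
\]
So $K$ is similar to $B(v^*)$, which by \eqref{eq:diag} acts on each coordinate separately:
\begin{equation}\label{eq:normal}
w_i\mapsto\frac{\lambda_i^*I-A}{\gamma_i}\,w_i\quad(w_i\in W_i),\qquad
s_{ij}\mapsto\Big(\frac{\lambda_i^*}{\gamma_i}+\frac{\lambda_j^*}{\gamma_j}\Big)s_{ij}.
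\end{equation}

\emph{The signs.} Under \eqref{eq:index}, the factor of each $s_{ij}$ is negative, and $\lambda_i^*I-A\prec0$ on $W_k$. The rest of $W_i$ is spanned by the $v_j^*$ with $j>i$, on which $\lambda_i^*I-A$ acts as $\lambda_i^*-\lambda_j^*$. By Lemma~\ref{lem}(2), $J$ is therefore stable if and only if
\begin{equation}\label{eq:final}
\lambda_1^*<\cdots<\lambda_k^*<0\qquad\text{and}\qquad A\succ0\ \text{ on }W_k.
\end{equation}
As $A=\diag(\lambda_1^*,\ldots,\lambda_k^*)\oplus A|_{W_k}$, this implies (i)--(iii). Conversely, under (i)--(iii) the $v_i^*$ span the negative spectral subspace of $A$ and $0$ is not in its spectrum, so \eqref{eq:final} holds.
\end{proof}

\begin{remark}\label{rem:conv}
Theorem~\ref{thm} remains true under each of the following conventions for linear stability, as is shown in \ref{app:conv}.
\begin{enumerate}[(1)]
\item The derivative of the vector field is taken on $T_{u^*}\mathcal{M}\times X^k$, without projection.
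\item It is restricted to the tangent space of the manifold $\mathcal{N}$ of pairs $(u,v)$ such that $u\in\mathcal{M}$ and $v$ is an orthonormal frame in $T_u\mathcal{M}$.
\item Only the eigenvalues of $J$ are required to have negative real parts. Here we assume, as is implicit in \cite{LXY}, that $\hat H(u^*)$ has an orthonormal eigenbasis with the eigenvalues listed in nondecreasing order.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{sec:end}

The steady states of the CGAD and their linear stability were characterized under the hypotheses of \cite{LXY}, for every index and all positive relaxation parameters. None of the three families of multipliers had to be differentiated. The $\mu_l$ could be held constant, the $\bar\lambda_{il}$ vanish identically over a critical point, and the $\lambda_{ij}$ enter \eqref{eq:exact} only as coefficients of quantities that vanish at the steady state. The proof also shows where each condition comes from: the position equation fixes the index, the errors $y_i$ force the ordering of the eigenvalues, and the error $S$ imposes nothing further.

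\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

(1) We have $B(z^*+h)b(z^*+h)=(B(z^*)+o(1))(b'(z^*)h+o(\|h\|))=B(z^*)b'(z^*)h+o(\|h\|)$.

(2) The exponential at time $t$ is lower triangular, with diagonal blocks $\mathrm{e}^{tL}$ and $\mathrm{e}^{tK}$ and lower block $\int_0^t\mathrm{e}^{(t-\tau)K}C\mathrm{e}^{\tau L}\,\mathrm{d}\tau$. If it decays exponentially, so do its diagonal blocks. If these are $O(\mathrm{e}^{-ct})$, the lower block is $O(t\mathrm{e}^{-ct})$. \qed

\section{Proof of Remark~\ref{rem:conv}}\label{app:conv}

We keep the notation of the proof of Theorem~\ref{thm}(b).

(1) Formula \eqref{eq:J} also holds on $T\times X^k$. The treatment of the frame applies with $X$ in place of $T$, where $A=0$ on $T^\perp$. This adds to \eqref{eq:normal} only the eigenvalues $\lambda_i^*/\gamma_i$, which are negative under \eqref{eq:index}.

(2) On $\mathcal{N}$, formulas \eqref{eq:cgad}--\eqref{eq:sym} give $\dot u\in T_u\mathcal{M}$, $\langle G_l'(u),\dot v_i\rangle=-\langle G_l''(u)\dot u,v_i\rangle$ and $\langle\dot v_i,v_j\rangle+\langle v_i,\dot v_j\rangle=0$. So the vector field is tangent to $\mathcal{N}$, and its derivative at the steady state preserves the tangent space $Z$ of $\mathcal{N}$. The projection $(\xi,\eta)\mapsto\xi$ maps $Z$ onto $T$, with kernel $\{(0,\eta):\eta\in T^k,\ s=0\}$. Hence the derivative on $Z$ is triangular, with diagonal blocks similar to $L$ and to $K|_{\{s=0\}}$. This deletes the $s_{ij}$ from \eqref{eq:normal} and leaves \eqref{eq:final} unchanged.

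(3) Under the stated assumption, the bottom of the spectrum of $A$ on each nonzero $W_i$ is an eigenvalue. By \eqref{eq:J} and \eqref{eq:normal}, each of $L$ and $K$ then has real spectrum whose largest point is an eigenvalue. Let $\rho$ be the larger of these two points. Either $\rho$ is an eigenvalue of $K$, or it is an eigenvalue of $L$ and $K-\rho I$ is invertible. In both cases $\rho$ is an eigenvalue of $J$. If all eigenvalues of $J$ have negative real parts, then $\rho<0$, and $J$ is stable by Lemma~\ref{lem}(2). The converse holds because eigenvalues belong to the spectrum. \qed

\footnotesize
\begin{thebibliography}{99}

\bibitem{DK} Ju.~L. Daleckii and M.~G. Krein, \emph{Stability of Solutions of Differential Equations in Banach Space}, American Mathematical Society, Providence, 1974.

\bibitem{EZ} W.~E and X.~Zhou, The gentlest ascent dynamics, \emph{Nonlinearity} 24 (2011), 1831--1842.

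\bibitem{HG} Y.~Hu and L.~Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931, 2026.

\bibitem{HSZZ} B.~Huang, H.~Su, L.~Zhang and J.~Zhao, Computing saddle points in stiff problems via a preconditioned high-index saddle dynamics method, arXiv:2603.25390, 2026.

\bibitem{LYZ} Y.~Lin, J.~Yin and L.~Zhang, Symmetry-reduced high-index saddle dynamics for saddle point search under continuous symmetries, arXiv:2611.31930, 2026.

\bibitem{LXY} W.~Liu, Z.~Xie and Y.~Yuan, A constrained gentlest ascent dynamics and its applications to finding excited states of Bose--Einstein condensates, arXiv:2209.04684, 2022.

\bibitem{Lu} D.~G. Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, New York, 1969.

\bibitem{OK} E.~Oja and J.~Karhunen, On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix, \emph{J. Math. Anal. Appl.} 106 (1985), 69--84.

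\bibitem{SZZZ} B.~Shi, L.~Zhang, X.~Zheng and S.~Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049, 2026.

\bibitem{YHZ} J.~Yin, Z.~Huang and L.~Zhang, Constrained high-index saddle dynamics for the solution landscape with equality constraints, arXiv:2011.13173, 2020.

\bibitem{YZZ} J.~Yin, L.~Zhang and P.~Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, \emph{SIAM J. Sci. Comput.} 41 (2019), A3576--A3595.

\bibitem{ZD} J.~Zhang and Q.~Du, Constrained shrinking dimer dynamics for saddle point search with constraints, \emph{J. Comput. Phys.} 231 (2012), 4745--4758.

\end{thebibliography}

\end{document}
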